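# Stochastic Optimization with General Non-stationary Noise: The Optimality of Moment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods respond to changing gradient noise by estimating its size from past gradients and rescaling the step. We prove that this principle is minimax optimal under essentially every convex assumption on the joint law of the gradient norms. The noise may be non-stationary, dependent across time, heavy-tailed, and influenced by the iterates. If any algorithm reaches a given accuracy on convex problems, then so does SGD with a scalar stepsize computed from past gradient norms. The loss in accuracy is a factor that depends only on the slack allowed in the success probability. We also identify the optimal accuracy: it is governed by the sum of inverse one-step forecasts of a truncated second moment, under the least favorable law. In smooth nonconvex optimization with dominant noise, the same quantity determines the complexity, and normalized momentum attains it. Finally, one explicit algorithm attains the optimal asymptotic complexity, up to constants, for every bounded stationary ergodic law of the norms, without knowing that law.

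## 1 Introduction

When gradient noise has a uniform bound on its variance, stochastic gradient descent (SGD) with a fixed stepsize is minimax optimal (Nemirovsky and Yudin, 1983; Agarwal et al., 2012; Arjevani et al., 2023). That theory gives no reason to prefer methods such as RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015).

Zhang et al. (2022) proposed non-stationarity as the reason. They observed that the second moment $m_k^2=\mathbb E\|g_k\|^2$ can change by orders of magnitude during training. For deterministic schedules $m_k$ of bounded variation, they proved that a norm version of RMSProp can improve polynomially on fixed-step SGD. They asked what limits adaptive methods, whether momentum or coordinate-wise updates would gain more, and what happens when the noise depends on the iterates.

Behind these questions is a more basic one. Moment estimation discards the directions of past gradients and controls a single number per step. Could another use of the same data be much better? We show that the answer is no, for all convex noise models at once:

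*Whatever any algorithm can gain from a convex assumption on gradient norms, a scalar stepsize computed from past norms can gain too.*

**Contributions.** We first determine the minimax accuracy when the joint law of the norms is known but arbitrary (Theorem 2). Our main result treats an unknown law in a convex set (Theorem 3 and Corollary 4). It requires no independence, bounded variation or finite variance, and it loses no logarithmic factors. We then give explicit stepsizes for large finite families of laws (Theorem 5) and for all bounded stationary ergodic laws (Corollary 6). Finally, we prove the corresponding characterization for smooth nonconvex problems (Theorem 7).

## 2 Motivating observation: noise can be predictable without a schedule

The moments $m_k$ do not determine how much adaptivity can gain.

**Example 1.** Let $\|g_k\|$ be a stationary Markov chain on two levels $\gamma\ll M$, switching with probability $\tau\in(0,1]$ at each step. Then $m_k^2=(\gamma^2+M^2)/2$ for every $k$, so bounds based on $m_k$ are of order $M/\sqrt T$. Yet the next norm is easy to forecast when $\tau$ is near $0$ or $1$. Corollary 6 shows that the optimal error on the unit ball, for large $T$, has order
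$$\sqrt{\big(\gamma^2+\min(\tau,1-\tau)M^2\big)/T}.$$

Earlier optimality results do not cover such effects. The lower bounds cited above fix one moment constraint. Carmon and Hinder (2024) study unknown parameters for i.i.d. samples. Condat and Richtárik (2026) design stepsizes for a known variance profile. The universality theorems of Srebro et al. (2011) and Levy and Duchi (2019) range over geometries, whereas ours ranges over noise processes.

The closest ideas come from statistics. Weighting by inverse conditional variances is classical for martingale estimating equations (Godambe, 1985; Wefelmeyer, 1996). Convex duality between estimators and least favorable laws goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Van Parys and Zwart (2026) use it to obtain optimal scalar mean estimators under a general time-invariant moment constraint. Here the constraint is on an entire process, and the weights must be chosen online while the query point moves.

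Fix a horizon $T$, a floor $\gamma>0$, and a closed unbounded set $S\subseteq[\gamma,\infty)$. The *reading* of $g_k$ is its norm rounded up to $S$:
$$r_k=\min\{s\in S:s\ge\|g_k\|\}.$$
For example, $S=[\gamma,\infty)$ gives $r_k=\max(\gamma,\|g_k\|)$, and $S=\{\gamma,2\gamma,\dots\}$ records norms at finite precision. The floor may be as small as the accuracy parameter $\epsilon$ introduced below. We write $r_{<k}=(r_1,\dots,r_{k-1})$.

**Definition 1 (noise model).** *A noise model is a nonempty convex set $\mathcal P$ of laws on $S^T$ with finite first moments. We require either that $S$ is countable or that $\mathcal P$ is compact in the 1-Wasserstein distance.*

*An oracle for $f$ answers the query $x_k$ with a vector $g_k$ whose law may depend on all queries and answers so far, subject to*
$$\mathbb E[g_k\mid\mathcal F_{k-1}]=\nabla f(x_k).$$
*Here $\mathcal F_{k-1}$ is generated by the algorithm's random seed and the first $k-1$ answers. The oracle obeys $\mathcal P$ if, for every algorithm, the law of $(r_1,\dots,r_T)$ belongs to $\mathcal P$.*

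An algorithm is any measurable, possibly randomized procedure that makes $T$ queries and returns a point $\hat x$. It may know $\mathcal P$.

Any single law with finite first moments is a noise model. For countable $S$, so is the set of such laws satisfying any consistent list of constraints $\mathbb E\varphi(r_1,\dots,r_T)\le c$. This includes time-varying moment bounds, tail bounds, bounds on the expected variation of the readings, and arbitrary pathwise restrictions. Iterate dependence is allowed, since the law that occurs may depend on $f$ and on the algorithm. Our upper bounds only need the law produced by our own algorithm to lie in $\mathcal P$.

## 3 The limit of adaptivity under a known noise law

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $f^*=\min_{\|x\|\le R}f(x)$. This includes unconstrained problems with a minimizer within distance $R$ of the origin. Throughout, $0<\epsilon\le\gamma$, $0<\delta<1$, and $\rho_k=r_k/\epsilon$.

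A *rule* is a sequence of measurable weights $w_k=w_k(r_{<k})\in[0,1]$. One can read $\epsilon^2/w_k$ as the rule's estimate of the next second moment.

> **Algorithm 1** SGD with a rule $w$
>
> 1. Set $x_1=0$.
> 2. For $k=1,\dots,T$, query $g_k$ at $x_k$ and set $x_{k+1}=\Pi_R(x_k-\eta_kg_k)$, where $\eta_k=2Rw_k/\epsilon$.
> 3. Return $\bar x=\sum_kw_kx_k/\sum_kw_k$, or $x_1$ if all weights vanish.

Here $\Pi_R$ is projection onto the centered ball of radius $R$. Let $h$ be the Huber function: $h(t)=t^2/2$ for $0\le t\le1$ and $h(t)=t-1/2$ for $t\ge1$. The *progress* and the *cost* of a rule are
$$W=\sum_{k=1}^Tw_k,\qquad H=\sum_{k=1}^Th(w_k\rho_k).$$
To *cap* a rule at $N$, reduce the first weight that would take the running sum above $N$ so that the sum equals $N$, and set later weights to zero. This replaces $W$ by $\min(W,N)$ and does not increase $H$.

**Theorem 1.** *For every rule and every oracle with integrable readings, Algorithm 1 satisfies*
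$$\mathbb E\big[W\,(f(\bar x)-f^*)\big]\le R\epsilon\left(\tfrac14+2\,\mathbb EH\right).$$

This is the usual analysis of projected SGD. The use of projection to control heavy tails also appears in Fatkhullin et al. (2025). What matters here is that $W$ and $H$ depend only on the readings.

Given a law $P$, define the *effective second moment* $v_k=v_k(r_{<k})$ as the largest solution of
$$v=\mathbb E_P\big[r_k\min(r_k,v/\epsilon)\mid r_{<k}\big]. \tag{1}$$
It exists and satisfies $\gamma^2\le v_k\le\mathbb E_P[r_k^2\mid r_{<k}]$ (Appendix A). If $r_k\le\gamma^2/\epsilon$ almost surely, the truncation is inactive and $v_k$ is exactly the conditional second moment. Put
$$a_k=\frac{\epsilon^2}{v_k},\qquad J_P=\sum_{k=1}^Ta_k. \tag{2}$$

**Theorem 2.** *Let $P$ be any law on $S^T$ with finite first moments.*

1. *Use the rule $a$, capped at $1$. For every convex $f$ and every oracle obeying $\{P\}$, Algorithm 1 satisfies $f(\bar x)-f^*\le3R\epsilon/\delta$ with probability at least $P(J_P\ge1)-\delta$.*
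2. *In a dimension $d=O(\log T+1/\delta)$, for every algorithm there are a convex $f$ and an oracle obeying $\{P\}$ such that $f(\hat x)-f^*<\sqrt\delta R\epsilon/256$ has probability at most $P(J_P\ge1)+\delta$.*

Thus the optimal stepsize is inversely proportional to the forecast $v_k$. When truncation is inactive, the optimal error has order $R(\sum_k1/v_k)^{-1/2}$.

For deterministic norms $m_k$, this is ordinary inverse-variance weighting. By Cauchy–Schwarz, it is at least as good as the idealized baseline $R\sqrt T/\sum_km_k^{-1}$ of Zhang et al. (2022). In a GARCH(1,1) process (Bollerslev, 1986), the conditional second moment is proportional to $\hat m_k^2+m^2$, where $\hat m_k^2$ is an exponential moving average of past squared norms and $m$ is a constant. When truncation is inactive, the optimal method for such noise is therefore norm RMSProp with the square root removed.

## 4 Adaptive methods: moment estimation is minimax optimal

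Now suppose that only $\mathcal P$ is known. The forecasts $v_k$ cannot be computed, and consistent estimation of them may be impossible. Nevertheless, they still determine the complexity. Define
$$p(N)=\inf_{P\in\mathcal P}P(J_P\ge N). \tag{3}$$

**Theorem 3.** *Let $\mathcal P$ be any noise model.*

1. *There is a rule, depending only on $\mathcal P,\epsilon,\delta$, such that in every dimension, for every convex $f$ and every oracle obeying $\mathcal P$, Algorithm 1 satisfies*
$$\Pr\big(f(\bar x)-f^*\le3\delta^{-3}R\epsilon\big)\ge p(1)-4\delta.$$
2. *In a dimension $d=O(\log T+1/\delta)$, for every algorithm there are a convex $f$ and an oracle obeying $\mathcal P$ such that*
$$\Pr\big(f(\hat x)-f^*<\sqrt\delta R\epsilon/256\big)\le p(1)+2\delta.$$

Applying both parts with $\epsilon=256\epsilon_0/\sqrt\delta$ gives the statement from the introduction.

**Corollary 4.** *Let $\epsilon_0\le\sqrt\delta\gamma/256$. Suppose that in every dimension some algorithm has error below $R\epsilon_0$ with probability at least $p_0$ on all convex problems obeying $\mathcal P$. Then SGD with a scalar stepsize depending only on past readings has error at most $768\,\delta^{-7/2}R\epsilon_0$ with probability at least $p_0-6\delta$ on all of them, using the same number of queries.*

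The proof rests on two roles of $a_k$. It is a weight whose expected cost is at most its progress. It also bounds the information that an unbiased oracle has to reveal at step $k$ if its norms are to have law $P$. The first role leads to a scalar game with payoff $\min(W,1)-\delta H$. This payoff is concave in the rule, so a minimax theorem gives one rule for all of $\mathcal P$. The second role turns each strategy of the opponent in that game into a hard optimization problem.

The hard functions have $(\epsilon/R)$-Lipschitz gradients. Hence neither acceleration nor coordinate-wise scaling improves the order of the dimension-free minimax error under any noise model. To prove an advantage for them, one must go outside Definition 1, for instance by assuming structure in the gradient directions.

### 4.1 Explicit rules and discussion of the convergence rate

The rule in Theorem 3 comes from duality and need not be efficiently computable. However, the payoff of a candidate rule is observable, so candidates can be combined by exponential weights (Cesa-Bianchi and Lugosi, 2006). The resulting rule is (12) in Appendix E. It also handles families that are not convex.

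**Theorem 5.** *Let $P_1,\dots,P_K$ be arbitrary laws. Suppose that some $M\ge\gamma$ satisfies*
$$\max_j\mathbb E_{P_j}\sum_k(r_k^2-M^2)_+\le M^2,\qquad \ln(K+1)\le\frac{\gamma^4}{4\epsilon^2M^2}.$$
*There is an explicit rule, using $K$ forecasts and $O(K)$ further operations per step, with the following property. For every $j$, every convex $f$ and every oracle obeying $\{P_j\}$, Algorithm 1 has error at most $72R\epsilon/\delta^2$ with probability at least $P_j(J_{P_j}\ge1)-3\delta$.*

By Theorem 2, this matches the best algorithm that is told $j$. When $\epsilon$ has order $\gamma/\sqrt T$, the number of laws may be exponential in $T\gamma^2/M^2$. A growing list of forecasts, as in universal prediction (Algoet, 1994), removes the need to specify a family.

**Corollary 6.** *Let the readings have the law of a stationary ergodic process in $[\gamma,M]$, extended to negative times. Define*
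$$\sigma_*^{-2}=\mathbb E\left[\frac1{\mathbb E[r_0^2\mid r_{-1},r_{-2},\dots]}\right],\qquad T_*=\frac{\sigma_*^2}{\epsilon^2}.$$
*The following hold for all sufficiently small $\epsilon$, depending on the law and on $\delta$.*

1. *With $\lceil T_*\rceil$ queries, an explicit rule depending only on $\epsilon,\gamma,M$ gives error at most $200R\epsilon/\delta$ with probability at least $1-2\delta$.*
2. *With $\lfloor T_*/2\rfloor$ queries, every algorithm, even one that knows the law, has error at least $\sqrt\delta R\epsilon/256$ with probability at least $1-2\delta$ on some instance.*

The effective noise level $\sigma_*^2$ is the harmonic mean of the predictable second moment. Compared with independent readings having the same marginal, predictability saves a factor $\mathbb Er_0^2/\sigma_*^2$ in queries. In Example 1, the two forecasts are $(1-\tau)\gamma^2+\tau M^2$ and $\tau\gamma^2+(1-\tau)M^2$, each with probability $1/2$. This gives the rate stated there.

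**Adversarial scenario.** Convexity cannot be dropped from Theorem 3, and Theorem 5 needs some condition on the tails. The following example uses rare events in the manner of Bahadur and Savage (1956). Let $T$ be even, $S=[\gamma,\infty)$, $\tau\ll1/T$, $M=(2-\tau)\gamma/\tau$, and $f_\pm(x)=\pm\gamma x$ on the line. Consider two unbiased oracles with independent answers.

| | First $T/2$ answers | Last $T/2$ answers |
|---|---|---|
| $f_+$ | $\gamma$ | $M$ with probability $\tau$, otherwise $-\gamma$ |
| $f_-$ | $-M$ with probability $\tau$, otherwise $\gamma$ | $-\gamma$ |

Both laws of readings have $J_P\ge1$ at $\epsilon=\gamma\sqrt{2/T}$. But each oracle returns $(\gamma,\dots,\gamma,-\gamma,\dots,-\gamma)$ with probability at least $1-T\tau/2$, and no point has error below $\gamma R$ for both functions.

## 5 Extensions of Theorem 3

**The nonconvex setting.** Let $f$ have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. The same rules apply, but now they also set the momentum.

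> **Algorithm 2** Normalized momentum with a rule $w$
>
> 1. Set $x_1=0$ and $\mu_0=0$.
> 2. For $k=1,\dots,T$, query $g_k$ at $x_k$ and set, with $0/0=0$,
> $$\mu_k=(1-w_k)\mu_{k-1}+w_kg_k,\qquad x_{k+1}=x_k-\frac{\epsilon w_k}{L}\frac{\mu_k}{\|\mu_k\|}.$$
> 3. Return $x_I$, where $I=k$ with probability $w_k/W$. If $W=0$, return $x_1$.

With constant weights, this is the method of Cutkosky and Mehta (2020). Liu and Zhou (2025) analyze it under heavy tails.

**Theorem 7.** *Let $\mathcal P$ be any noise model, and suppose $N=L\Delta/\epsilon^2\ge1$.*

1. *There is a rule such that, for every such $f$ and every oracle obeying $\mathcal P$, Algorithm 2 satisfies*
$$\Pr\big(\|\nabla f(x_I)\|\le23\delta^{-3}\epsilon\big)\ge p(N)-4\delta.$$
2. *Suppose $\gamma\ge\sqrt{L\Delta}$. In a dimension $O(N(\log(TN)+1/\delta))$, for every algorithm there are such an $f$ and an oracle obeying $\mathcal P$ with*
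$$\Pr\big(\|\nabla f(\hat x)\|<c\sqrt\delta\,\epsilon\big)\le p(N)+2\delta,$$
*where $c>0$ is an absolute constant.*

So convex optimization needs one unit of $\sum_k\epsilon^2/v_k$, while nonconvex optimization needs $L\Delta/\epsilon^2$ units. Corollary 4, Theorem 5 and Corollary 6 carry over with different constants. In particular, the stationary ergodic complexity has order $L\Delta\sigma_*^2/\epsilon^4$.

Gradients on the initial sublevel set have norm at most $\sqrt{2L\Delta}$. The condition $\gamma\ge\sqrt{L\Delta}$ therefore describes the regime in which the readings are at least of the order of these gradients.

**The variance oracle.** Suppose instead that each answer comes with a reading $r_k\in S$ satisfying $\|g_k-\nabla f(x_k)\|\le r_k$, and that $\mathcal P$ constrains these readings. Then both parts of Theorem 7 hold without the condition $\gamma\ge\sqrt{L\Delta}$. Part 1 also holds when $r_k$ is obtained by rounding up $\|g_k-g_k'\|$, where $g_k'$ is a conditionally independent second sample at $x_k$. Appendices C and D cover these cases.

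## 6 Conclusions

For convex noise models, stochastic optimization reduces to a scalar forecasting game on the gradient norms. A good strategy in that game gives a minimax optimal optimizer, and an opposing strategy gives a lower bound for all algorithms. This identifies what moment estimation should estimate and shows that nothing else is needed to attain the minimax order.

The results have three main limits. Their dependence on $1/\delta$ is polynomial, so they do not give sharp rates at very high confidence. The general rule is not constructive. Finally, a family of unknown deterministic schedules, such as the one in Zhang et al. (2022), is usually not convex. For such a family, Theorem 3 gives an upper bound through any noise model containing it, and we prove a matching lower bound only when Theorem 5 applies.

## A Proof of Theorem 1 and Theorem 2(1)

*Proof of Theorem 1.* Let $x^*$ minimize $f$ on the ball. The optimality condition for the projection gives
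$$\eta_k\langle g_k,x_{k+1}-x^*\rangle\le\tfrac12\|x_k-x^*\|^2-\tfrac12\|x_{k+1}-x^*\|^2-\tfrac12\|x_k-x_{k+1}\|^2.$$
Write $\|x_k-x_{k+1}\|=2Rs$ with $s\in[0,1]$. Since $h(t)=\max_{0\le s\le1}(ts-s^2/2)$,
$$\eta_k\langle g_k,x_k-x_{k+1}\rangle-\tfrac12\|x_k-x_{k+1}\|^2\le4R^2\big(w_k\rho_ks-s^2/2\big)\le4R^2h(w_k\rho_k).$$
Add the two inequalities and sum over $k$. Both $w_k$ and $x_k$ are bounded and $\mathcal F_{k-1}$-measurable, so
$$\frac{2R}{\epsilon}\,\mathbb E\sum_kw_k\langle\nabla f(x_k),x_k-x^*\rangle\le\frac{R^2}2+4R^2\,\mathbb EH.$$
By convexity, the sum on the left is at least $W(f(\bar x)-f^*)$. ∎

For each $P$, fix conditional laws $P(\cdot\mid r_{<k})$ that have finite mean for every history. This requires changes only on null sets.

**Lemma 8.** *The quantities in (1) and (2) are well defined and measurable, and $0<a_k\le\epsilon^2/\gamma^2$. With $\theta_k=\min(1,a_k\rho_k)$,*
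$$\mathbb E_P[r_k\theta_k\mid r_{<k}]=\epsilon,\qquad\mathbb E_P[\theta_k^2\mid r_{<k}]\le a_k. \tag{4}$$
*The rule $a$ capped at $N$ satisfies $W=\min(J_P,N)$ and $\mathbb E_PH\le N$.*

*Proof.* For $v>0$ and $a=\epsilon^2/v$, equation (1) is equivalent to
$$G(a):=\mathbb E_P[\rho_k\min(1,a\rho_k)\mid r_{<k}]=1.$$
The function $G$ is continuous and nondecreasing, with $G(0)=0$. Since $r_k\ge\gamma\ge\epsilon$, we have $G(\epsilon^2/\gamma^2)\ge1$. So there is a smallest root $a_k\in(0,\epsilon^2/\gamma^2]$. It is measurable because $\{a_k\le a\}=\{G(a)\ge1\}$.

The identity in (4) is $G(a_k)=1$. Both $\theta_k^2$ and $h(a_k\rho_k)$ are at most $a_k\rho_k\theta_k$, whose conditional mean is $a_k$. The capped weights satisfy $w_k\le a_k$, so convexity gives $h(w_k\rho_k)\le(w_k/a_k)h(a_k\rho_k)$. Hence $\mathbb E_PH\le\mathbb E_PW\le N$. ∎

*Proof of Theorem 2(1).* Theorem 1 and Lemma 8 give $\mathbb E[W(f(\bar x)-f^*)]\le3R\epsilon$. Apply Markov's inequality, and note that $W=1$ on $\{J_P\ge1\}$. ∎

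## B Key lemma and proof of Theorem 3(1)

We use the following form of the minimax theorem of Fan (1953). Let $X,Y$ be convex sets, with $X$ a compact Hausdorff space. Let $U:X\times Y\to\mathbb R$ be concave and upper semicontinuous in its first argument and convex in its second. Then $\max_X\inf_YU=\inf_Y\max_XU$.

**Lemma 9.** *For every noise model and every $N\ge1$, there is a rule with $W\le N$ such that, for all $P\in\mathcal P$,*
$$\mathbb E_PH\le N/\delta,\qquad P(W\ge\delta N)\ge p(N)-3\delta.$$

*Proof.* Write $p=p(N)$. If $p\le3\delta$, take $w=0$. Otherwise define
$$U(w,P)=\mathbb E_P[\min(W,N)-\delta H].$$
This is finite because $H\le\sum_k\rho_k$. It is concave in $w$ and affine in $P$. By Lemma 8,
$$\inf_P\sup_wU(w,P)\ge(p-\delta)N.$$
We now exchange the infimum and the supremum.

If $S$ is countable, the set of rules is a countable product of copies of $[0,1]$, so it is compact and metrizable. By dominated convergence, $U(\cdot,P)$ is continuous. Fan's theorem applies with $X$ the set of rules.

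If $\mathcal P$ is compact, restrict to continuous rules. This does not change $\sup_wU(w,P)$: every rule is a $P$-almost sure limit of continuous rules, and dominated convergence applies. For a continuous rule, the integrand is continuous with at most linear growth. Hence $U(w,\cdot)$ is continuous in the 1-Wasserstein distance. Fan's theorem applies to $-U$ with $X=\mathcal P$.

In both cases, some rule satisfies $U(w,P)\ge(p-2\delta)N>0$ for all $P\in\mathcal P$. Capping it at $N$ does not decrease $U$. For the capped rule,
$$\delta\,\mathbb E_PH\le\mathbb E_PW\le N,\qquad(p-2\delta)N\le\mathbb E_PW\le\delta N+N\,P(W\ge\delta N).$$
These are the two claims. ∎

*Proof of Theorem 3(1).* Use Lemma 9 with $N=1$. The readings produced by Algorithm 1 have some law in $\mathcal P$, so Theorem 1 gives $\mathbb E[W(f(\bar x)-f^*)]\le3R\epsilon/\delta$. Thus $W(f(\bar x)-f^*)\le3R\epsilon/\delta^2$ with probability at least $1-\delta$. Intersect this event with $\{W\ge\delta\}$. ∎

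## C Hiding gradients in noise with a prescribed law

Our lower bounds use hidden directions that must be found in order, following Carmon et al. (2020) and Arjevani et al. (2023). The latter hide each direction with rare large gradients. We cannot do so, because the whole law of the norms is prescribed. We instead use a bounded random vector that carries little information about its mean.

**Lemma 10.** *For each $\mu\in\mathbb R^s$ with $\|\mu\|\le1$, there is a law $\mathsf C_\mu$ on the ball of radius $4$, with mean $\mu$, such that $\mathrm{KL}(\mathsf C_\mu\|\mathsf C_0)\le s\|\mu\|^2$.*

*Proof.* Write $\mu=\|\mu\|e$ with $\|e\|=1$, and let $\Gamma\sim\mathcal N(0,I/s)$. By symmetry, $\mathbb E\,\Pi_4(te+\Gamma)=\psi(t)e$ for a continuous function $\psi$ with $\psi(0)=0$.

Projection is a monotone map, so $t\mapsto\langle e,\Pi_4(te+\Gamma)\rangle$ is nondecreasing. On the event $\|\Gamma\|\le2$, which has probability at least $3/4$, its slope is $1$ throughout $[0,2]$. Hence $\psi(t)\ge3t/4$ on $[0,2]$.

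The smallest $t\ge0$ with $\psi(t)=\|\mu\|$ therefore satisfies $t\le4\|\mu\|/3$. Let $\mathsf C_\mu$ be the law of $\Pi_4(te+\Gamma)$. By data processing, its divergence from $\mathsf C_0$ is at most $st^2/2\le s\|\mu\|^2$. ∎

Let $u=(u_1,\dots,u_n)$ with $u_j\in\{\pm q^{-1/2}\}^q$. A point $y=(y_1,\dots,y_n)\in(\mathbb R^q)^n$ *reaches* $j$ if $\|y_j-u_j\|<1/2$. A family of differentiable functions $F_u$ is a *chain* if, for $0\le\ell\le n$, there are vector fields $A_\ell,\zeta_\ell$ such that:

- $A_\ell$ depends on $u$ only through the $u_j$ with $j\le\ell$;
- $\zeta_\ell$ depends on $u$ only through the $u_j$ with $j\le\ell+1$, has norm at most $1$, and is supported on the blocks $\{\ell,\ell+1\}\cap\{1,\dots,n\}$;
- $\nabla F_u(y)=A_\ell(y)+\zeta_\ell(y)$ whenever $y$ reaches no index above $\ell$.

For $\kappa,\nu>0$, define $f_u$ on $\mathbb R^{nq+1}$ by $f_u(x)=\kappa\epsilon\nu F_u(y)$, where $\nu y$ consists of the first $nq$ coordinates of $x$. We say that $x$ reaches $j$ when $y$ does.

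**Lemma 11.** *Let $F_u$ be a chain, and suppose that*
$$n\ge N,\qquad\kappa\le\sqrt\delta/32,\qquad q\ge\max\{8\ln(T+1),\ 12/\delta,\ 4\ln(4n^2/\delta)\}.$$
*Suppose also that $\kappa\epsilon\|A_\ell\|\le\gamma/2$ everywhere. For every law $P$ with finite first moments, there are oracles for the $f_u$ that obey $\{P\}$ and have the following property. For every algorithm, there is a $u$ for which the output reaches $n$ with probability at most $P(J_P\ge N)+\delta$. For the variance oracle, the bound on $A_\ell$ is not needed.*

*Proof.* **The oracle.** At step $k$, let $y$ be the rescaled query. Let $\ell$ be the largest index it reaches, or $0$ if there is none. Draw $r_k$ from $P(\cdot\mid r_{<k})$, and let $\theta_k$ be as in Lemma 8. On the blocks $\{\ell,\ell+1\}\cap\{1,\dots,n\}$, draw
$$Z_k\sim\mathsf C_{8\kappa\theta_k\zeta_\ell(y)}, \tag{5}$$
and set the other blocks of $Z_k$ to zero. Put $\tilde g_k=\kappa\epsilon A_\ell(y)+r_kZ_k/8$. Then $\|\tilde g_k\|\le\gamma/2+r_k/2\le r_k$. With an independent uniform sign, return
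$$g_k=\Big(\tilde g_k,\ \pm\sqrt{r_k^2-\|\tilde g_k\|^2}\Big).$$
Thus $\|g_k\|=r_k$, and the readings have law exactly $P$ for every algorithm. By (4),
$$\mathbb E[g_k\mid\mathcal F_{k-1}]=\big(\kappa\epsilon A_\ell(y)+\kappa\epsilon\zeta_\ell(y),\,0\big)=\nabla f_u(x_k).$$
For the variance oracle, return $(\tilde g_k,0)$ together with $r_k$. Its error is at most $r_k/2+\kappa\epsilon\le r_k$.

**Three experiments.** Draw $u$ uniformly, and let $\mathbb P$ be the resulting experiment. Let $\mathbb Q$ be the experiment in which (5) is always replaced by $\mathsf C_0$. Let $\mathbb P'$ use (5) when $a_1+\dots+a_k\le N$, and $\mathsf C_0$ otherwise. The readings have law $P$ in all three. Moreover, $\mathbb P$ and $\mathbb P'$ can be coupled to agree on $\{J_P<N\}$.

Apply the chain rule for relative entropy to $u$, the seed, and the successive readings, vectors $Z_k$ and signs. Only the $Z_k$ contribute, and each has dimension at most $2q$. Lemma 10 and (4) give
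$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le128q\kappa^2\,\mathbb E_P\sum_k\mathbf 1\{a_1+\dots+a_k\le N\}\,\theta_k^2\le128q\kappa^2N. \tag{6}$$
The last step uses that the indicator depends only on $r_{<k}$.

**Guessing a direction.** If $\|y_j-u_j\|<1/2$, then $y_j\ne0$ and $\langle y_j/\|y_j\|,u_j\rangle>\sqrt3/2$. For fixed $y_j$, Hoeffding's inequality bounds the probability of this by $e^{-3q/8}$. So for any $T+1$ points chosen independently of $u_j$,
$$\Pr(\text{one of them reaches }j)\le(T+1)e^{-3q/8}\le e^{-q/4}. \tag{7}$$

**Censored runs.** The *points* of a run are its $T$ queries and its output. Let $\omega$ collect the seed, the readings, the signs, and the Gaussian vectors used in Lemma 10. It is independent of $u$.

The $j$-th *censored run* uses the same $\omega$ but computes $\ell$ using only indices below $j$. Its points agree with those of the actual run up to and including the first point that reaches an index $\ge j$. Under $\mathbb P$, its points are functions of $(\omega,u_1,\dots,u_j)$. Under $\mathbb Q$, they are functions of $(\omega,u_1,\dots,u_{j-1})$.

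Let $E$ be the event that, for every $j\le n$, some point reaches an index $\ge j$ and the first such point reaches no index above $j$. Suppose that the output reaches $n$ but $E$ fails. Then for some $j<i$, a point of the $j$-th censored run reaches $i$. By (7),
$$\mathbb P(\text{output reaches }n)\le\mathbb P(E)+n^2e^{-q/4}\le P(J_P\ge N)+\mathbb P'(E)+\delta/4. \tag{8}$$

Let $E_j$ be the event that a point of the $j$-th censored run reaches $j$. Then $E\subseteq\bigcap_jE_j$. Under $\mathbb Q$, the events $E_1,\dots,E_{j-1}$ and the $j$-th censored run are determined by $(\omega,u_1,\dots,u_{j-1})$. Applying (7) conditionally, for $j=n,\dots,1$, gives $\mathbb Q(E)\le e^{-nq/4}$.

Data processing gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)\ge\mathbb P'(E)\,nq/4-\ln2$. With (6),
$$\mathbb P'(E)\le\frac{512\kappa^2N}{n}+\frac3q\le\frac\delta2+\frac\delta4.$$
Substitute this into (8). The bound holds on average over $u$, and hence for some $u$. ∎

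*Proof of Theorems 2(2) and 3(2).* Take $n=N=1$, $\nu=R$, $\kappa=\sqrt\delta/32$, and $F_u(y)=h(\|y-u_1\|)$. This is a chain with $A_0=A_1=0$ and $\zeta_0=\zeta_1=\nabla F_u$. The function $f_u$ is convex, has a $(\kappa\epsilon/R)$-Lipschitz gradient, and attains its minimum $0$ at $(Ru_1,0)$. A point that does not reach $1$ has error at least $\kappa\epsilon R\,h(1/2)=\sqrt\delta R\epsilon/256$.

Lemma 11, with the smallest admissible $q$, proves Theorem 2(2). For Theorem 3(2), apply it to a law $P\in\mathcal P$ with $P(J_P\ge1)\le p(1)+\delta$. ∎

## D Proof of Theorem 7

*Proof of part 1.* We show that, for every rule with $W\le N$,
$$\mathbb E\big[W\|\nabla f(x_I)\|\big]\le\epsilon\,(7N+16\,\mathbb EH). \tag{9}$$
For the rule of Lemma 9, the right side is at most $23N\epsilon/\delta$. Markov's inequality then finishes the proof as in Appendix B.

Let $\phi(z)=h(\|z\|)$. This function is convex, and its gradient $\Pi_1$ is $1$-Lipschitz with norm at most $1$. Therefore
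$$\phi(z+\xi)-\phi(z)-\langle\nabla\phi(z),\xi\rangle\le\int_0^{\|\xi\|}\min(t,2)\,dt=4h(\|\xi\|/2). \tag{10}$$
Write $\nabla_k=\nabla f(x_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$, and set
$$z_k=\frac{\mu_{k-1}-\nabla_k}\epsilon,\qquad\xi_k=\frac{w_k(g_k-\nabla_k)}\epsilon,\qquad e_k=\frac{\mu_k-\nabla_k}\epsilon=(1-w_k)z_k+\xi_k.$$
Since $\|\nabla_k\|\le\mathbb E_kr_k$, we have $\|\xi_k\|/2\le(w_k\rho_k+\mathbb E_k[w_k\rho_k])/2$. Convexity and Jensen's inequality give
$$\mathbb E_kh(\|\xi_k\|/2)\le\mathbb E_kh(w_k\rho_k). \tag{11}$$
For the variance oracle, (11) is immediate. For two-sample readings, it follows from Jensen's inequality applied to $g_k'$. This is the only place where the meaning of $r_k$ is used.

By (10), (11) and $\mathbb E_k\xi_k=0$,
$$\mathbb E_k\phi(e_k)\le(1-w_k)\phi(z_k)+4\,\mathbb E_kh(w_k\rho_k).$$
Multiplying by $1+w_k\le2$ gives
$$\mathbb E_k[(1+w_k)\phi(e_k)]\le\phi(z_k)+8\,\mathbb E_kh(w_k\rho_k).$$
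Smoothness gives $\|z_{k+1}-e_k\|\le w_k$, so $\phi(z_{k+1})\le\phi(e_k)+w_k$. Also $\phi(z_1)\le\|\nabla_1\|^2/(2\epsilon^2)\le N$. Telescoping yields $\mathbb E\sum_kw_k\phi(e_k)\le2N+8\,\mathbb EH$. Since $\|e\|\le\phi(e)+1/2$,
$$\mathbb E\sum_kw_k\|e_k\|\le\tfrac52N+8\,\mathbb EH.$$

Finally, $\langle\nabla_k,\mu_k/\|\mu_k\|\rangle\ge\|\nabla_k\|-2\epsilon\|e_k\|$, including when $\mu_k=0$. Smoothness implies
$$f(x_{k+1})\le f(x_k)-\frac{\epsilon w_k}L\big(\|\nabla_k\|-2\epsilon\|e_k\|\big)+\frac{\epsilon^2w_k^2}{2L}.$$
Sum over $k$ and multiply by $L/\epsilon^2$:
$$\frac1\epsilon\,\mathbb E\sum_kw_k\|\nabla_k\|\le N+(5N+16\,\mathbb EH)+N/2.$$
This proves (9). ∎

*Proof of part 2.* Fix a nonincreasing $C^2$ function $b$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $C_0=2+\|b'\|_\infty$. Put $s_0=1$, $s_j=b(\|y_j-u_j\|)$, and
$$F_u(y)=\frac1{C_0}\sum_{j=1}^n\big(V(y_j)+\Lambda_j(y)\big),$$
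where
$$V(y_j)=h\big((\|y_j\|-1)_+\big),\qquad\Lambda_j(y)=-s_{j-1}\,e^{-\|y_j-u_j\|^2/2}.$$

**Smoothness and gap.** The function $V$ is convex. Its gradient is $\Pi_1(y_j-\Pi_1y_j)$, which is $1$-Lipschitz and has norm at most $1$. Each $\Lambda_j$ involves at most two adjacent blocks and has Hessian bounded in operator norm by an absolute constant. Each block occurs in at most two of the $\Lambda_j$. Thus $\nabla F_u$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also $F_u(0)\le0$ and $F_u\ge-n$.

**Chain property.** Define
$$A_\ell=\frac1{C_0}\nabla\Big(\sum_{j\le n}V(y_j)+\sum_{j\le\ell}\Lambda_j\Big),\qquad\zeta_\ell=\frac1{C_0}\nabla\Lambda_{\ell+1}\quad(\ell<n),\qquad\zeta_n=0.$$
By the choice of $C_0$, $\|\zeta_\ell\|\le1$ and each block of $A_\ell$ has norm at most $1$. So $\|A_\ell\|\le\sqrt n$. If $y$ reaches no index above $\ell$, then $s_j=0$ and $\nabla s_j=0$ for $j>\ell$. Hence $\nabla\Lambda_j(y)=0$ for $j>\ell+1$, and $F_u$ is a chain.

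**Large gradients.** Suppose $y$ does not reach $n$. Let $j$ be the first index with $t=\|y_j-u_j\|>1/4$. Then $s_{j-1}=1$. Differentiate $C_0F_u$ in block $j$ along the unit vector $(y_j-u_j)/t$.

- The term $\Lambda_j$ contributes $te^{-t^2/2}$.
- The term $\Lambda_{j+1}$, if present, contributes a nonnegative amount because $b'\le0$.
- By convexity and $V(u_j)=0$, the term $V$ contributes at least $V(y_j)/t\ge(t-5/2)_+/t$.

The first contribution is at least $1/31$ for $1/4\le t\le3$. The third is at least $1/6$ for $t\ge3$. Therefore $\|\nabla F_u(y)\|\ge1/(31C_0)$.

**Scaling.** Take
$$n=\lceil N\rceil\le2N,\qquad\kappa=\sqrt\delta\,\min\{1/32,(2L_0)^{-1/2}\},\qquad\nu=\kappa\epsilon L_0/L.$$
Then $\nabla f_u$ is $L$-Lipschitz, and $f_u(0)-\inf f_u\le\kappa^2L_0n\epsilon^2/L\le\Delta$. When $\gamma\ge\sqrt{L\Delta}$, we also have $\kappa\epsilon\|A_\ell\|\le\sqrt{2L\Delta}/32\le\gamma/2$. The variance oracle does not need this last bound.

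Any point with $\|\nabla f_u\|<\kappa\epsilon/(31C_0)$ reaches $n$. Apply Lemma 11 to a law $P\in\mathcal P$ with $P(J_P\ge N)\le p(N)+\delta$. ∎

## E Proofs of Theorem 5 and Corollary 6

We work with a general $N\ge1$. The convex statements use $N=1$ and Theorem 1. Their nonconvex versions use $N=L\Delta/\epsilon^2$ and (9).

Let $w^1,\dots,w^K$ be rules with values in $[0,\epsilon^2/\gamma^2]$, and let $w^0=0$. Write $W^j,H^j$ for their progress and cost. Fix $\lambda\in(0,1]$, and put $B=\epsilon^2M^2/\gamma^4$ and $\bar\rho_k=\min(r_k,M)/\epsilon$. Define
$$G_t^j=\sum_{k\le t}\big(w_k^j-\lambda h(w_k^j\bar\rho_k)\big),\qquad\tilde w_k=\frac{\sum_{j=0}^Kw_k^j\exp(G_{k-1}^j/B)}{\sum_{j=0}^K\exp(G_{k-1}^j/B)}. \tag{12}$$
The *combined rule* is $\tilde w$ capped at $N/8$.

**Lemma 12.** *Suppose $B\ln(K+1)\le N/4$. On every sequence of readings, the combined rule satisfies*
$$H\le\frac{3N}\lambda+\frac{\epsilon^2}{2\gamma^4}\sum_k(r_k^2-M^2)_+.$$
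*Moreover, $W=N/8$ whenever $W^j-\lambda H^j\ge N/2$ for some $j$.*

*Proof.* Both $w_k^j$ and $\lambda h(w_k^j\bar\rho_k)$ lie in $[0,B]$. For $x,y\in[0,1]$,
$$e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2.$$
Apply this to the successive ratios of $\sum_j\exp(G_t^j/B)$, and use the convexity of $h$. For all $j$ and $t$,
$$G_t^j-N/4\le2\sum_{k\le t}\tilde w_k-\frac\lambda2\sum_{k\le t}h(\tilde w_k\bar\rho_k). \tag{13}$$
Since $G_T^j\ge W^j-\lambda H^j$, taking $t=T$ proves the second claim.

For the first, let $t$ be the first time that $\sum_{k\le t}\tilde w_k\ge N/8$, or $T$ if there is none. Since $B\le N/(4\ln2)\le N/2$, this sum is at most $5N/8$. Taking $j=0$ in (13) gives $\sum_{k\le t}h(\tilde w_k\bar\rho_k)\le3N/\lambda$. Finally, $h'(s)\le s$ implies
$$h(\tilde w_k\rho_k)-h(\tilde w_k\bar\rho_k)\le\frac{\epsilon^2}{2\gamma^4}(r_k^2-M^2)_+.$$
Sum over $k\le t$ to finish. ∎

*Proof of Theorem 5.* Let $w^j$ be the rule of Lemma 8 for $P_j$, capped at $N$, and take $\lambda=\delta$. Under each $P_j$, Lemma 12 gives $\mathbb EH\le3N/\delta+B/2\le4N/\delta$.

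By Lemma 8 and Markov's inequality, the event $\{W^j=N,\ \delta H^j\le N/2\}$ has $P_j$-probability at least $P_j(J_{P_j}\ge N)-2\delta$. On this event, $W=N/8$. For $N=1$, Theorem 1 gives $\mathbb E[W(f(\bar x)-f^*)]\le9R\epsilon/\delta$. One more application of Markov's inequality proves the claim. ∎

*Proof of Corollary 6.* Put $T_*=N\sigma_*^2/\epsilon^2$ and $v_k^\infty=\mathbb E[r_k^2\mid r_{k-1},r_{k-2},\dots]$.

For part 2, take $\epsilon\le\gamma^2/M$, so that $v_k=\mathbb E[r_k^2\mid r_1,\dots,r_{k-1}]$. Stationarity and martingale convergence give $\mathbb E|v_k-v_k^\infty|\to0$. All these variables lie in $[\gamma^2,M^2]$, so the ergodic theorem gives
$$\frac1T\sum_{k\le T}\frac1{v_k}\to\sigma_*^{-2}\quad\text{in }L^1.$$
For $T=\lfloor T_*/2\rfloor$, it follows that $J_P/N\to1/2$ in probability as $\epsilon\to0$. Thus $P(J_P\ge N)\to0$, and Theorem 2(2) applies.

For part 1, enumerate the forecasts $\hat v^1,\hat v^2,\dots$ obtained by clipping to $[\gamma^2,M^2]$ a polynomial with rational coefficients in finitely many most recent readings. Use $\gamma$ in place of readings before time $1$; this affects only finitely many terms of each forecast. Combine the rules $w_k^j=\epsilon^2/\hat v_k^j$ for $j\le K=\lceil1/\epsilon\rceil$, with $\lambda=1/4$. The hypothesis of Lemma 12 holds for small $\epsilon$, and
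$$w_k^j-\tfrac14h(w_k^j\rho_k)\ge\epsilon^2\left(\frac1{\hat v_k^j}-\frac{r_k^2}{8(\hat v_k^j)^2}\right).$$
With $v_k^\infty$ in place of $\hat v_k^j$, the expression in parentheses has mean $\frac78\sigma_*^{-2}$. By martingale convergence and density of polynomials, the listed forecasts approximate $v_0^\infty$ in $L^1$. Hence, for some fixed $j$, its stationary mean is at least $\frac34\sigma_*^{-2}$.

For $T=\lceil T_*\rceil$, the ergodic theorem now shows that $W^j-H^j/4\ge N/2$ with probability tending to $1$. Lemma 12 gives $H\le12N$ always, and $W=N/8$ with probability tending to $1$. For $N=1$, Theorem 1 and Markov's inequality bound the error by $8(1/4+24)R\epsilon/\delta\le200R\epsilon/\delta$, with probability at least $1-\delta-o(1)$. ∎
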